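# Sharp Information Bounds for the Spatial Generalized Hyperbolic Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized hyperbolic copula of Zhang, Huser, Opitz and Wadsworth can be fitted to spatial extremes at many sites. We determine how much accuracy additional sites can provide. We consider independent replicates of the model, with constant skewness, mixing parameters $\kappa,\psi>0$, and a powered exponential correlation function with exponent below two. For rank-based estimators we give an explicit local asymptotic minimax lower bound, with all parameters unknown. On every region without isolated points the bound is sharp: it is the limit of the best attainable risk when the number $n$ of replicates tends to infinity and the set of sites is then refined. The region enters the bound through only two numbers. On a bounded region, no number of sites lets a rank-based estimator improve on the rate $n^{-1/2}$ for the shape of the mixing law, the skewness, or the residual tail dependence coefficient. With known margins, by contrast, the limiting normalized risk for shape and skewness is zero.

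## 1 Introduction

Many recent models for spatial extremes give a Gaussian process a random scale or location (Huser et al., 2017; Krupskii et al., 2018; Dell'Oro et al., 2026). Much effort goes into fitting them at many sites, so it is natural to ask what the extra sites are worth. They describe each replicate in more detail. However, each replicate contains only one draw of the mixing variable, whose law shapes the joint tail.

Zhang et al. (2022) proposed the copula of the normal mean-variance mixture $\gamma R+\sqrt R\,W_s$, where $W$ is a Gaussian process and $R$ is generalized inverse Gaussian (GIG). They derived the residual tail dependence coefficient $\eta$ of this generalized hyperbolic (GH) copula and fitted it by full likelihood. In their first simulation study, with samples drawn directly from the copula, the mixing and skewness parameters were harder to estimate than the correlation parameters. In their wind gust application, with 95 sites, the margins were standardized by ranks. They did not study how far the accuracy could be improved by another estimator or a denser network.

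Explicit information bounds with unknown margins are available for Gaussian copulas (Klaassen and Wellner, 1997; Hoff et al., 2014), and rank-based estimators attain them (Segers et al., 2014). For most other copulas the bound is known only implicitly, through coupled Sturm–Liouville equations (Bickel et al., 1993, Section 4.7). Sieve estimators attain it under regularity conditions (Chen et al., 2006), whereas the pseudo-likelihood estimator generally does not (Genest and Werker, 2002). The effect of the dimension $d$ has been studied numerically. Hofert et al. (2012) observed mean squared errors of order $1/(nd)$ for Archimedean copulas with known margins, and Embrechts and Hofert (2013) examined by simulation the effect of estimating the margins. We know of no sharp explicit bound for a spatial mixture copula.

Here we obtain one for the GH copula, under the assumptions stated in the abstract. There are three results.

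1. Rank-based estimators cannot outperform an oracle who observes $R$ and knows the marginal transformations up to a location at each site and a common scale. For the shape of the mixing law, the resulting bound does not depend on the sites (Proposition 3.1).
2. As the sites fill a region without isolated points, rank-based estimators come arbitrarily close to this oracle in local asymptotic risk, for all parameters at once (Proposition 3.3).
3. With known margins, the same limit of the risk is zero for shape and skewness (Proposition 3.4). On a bounded region, the relative efficiency of ranks for these parameters therefore tends to zero.

The first result is a short comparison of experiments. The main work is in the second, because every new site brings a new unknown margin. We show that a perturbation of the margins can hide a change of the parameters, at finite cost in information, only if it is affine with the same slope at every site. The proof uses quadratic variations, as in Baxter (1956) and in the fixed-domain theory of Gaussian processes (Ying, 1991; see also Zhang, 2004). Looking for a least favorable location-scale submodel follows Klaassen and Wellner (1997) and Hoff et al. (2014).

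Section 2 describes the model and computes the oracle's information. Section 3 proves the three results, Section 4 gives examples, and Section 5 discusses what remains open.

## 2 Modeling

### 2.1 The GH Copula

Throughout, the *region* $\mathcal S\subset\mathbb R^p$ is a nonempty set without isolated points, such as a square or the union of its dyadic grids. A *design* is a finite set $A\subset\mathcal S$ with at least two different distances between its sites. Let $W$ be a centered Gaussian process with covariance
$$
\rho(s,t)=\exp\{-(\|s-t\|/\zeta)^\nu\},\qquad \zeta>0,\quad 0<\nu<2,
$$
and let $\Sigma_A$ be its covariance matrix on $A$, which is positive definite. Independently, let $R\sim\mathrm{GIG}(\lambda,\kappa,\psi)$, with density proportional to $r^{\lambda-1}\exp\{-(\kappa/r+\psi r)/2\}$, where $\lambda\in\mathbb R$ and $\kappa,\psi>0$. All positive and negative moments of $R$ are finite. Consider
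$$
X_s=\mu_s+\gamma R+\sqrt{vR}\,W_s,\qquad v>0. \tag{1}
$$
Since $\psi R\sim\mathrm{GIG}(\lambda,\kappa\psi,1)$, multiplying $X_s-\mu_s$ by $(\psi/v)^{1/2}$ shows that the copula depends only on
$$
\theta=(\lambda,\omega,\xi,\zeta,\nu)^\top,\qquad \omega=\sqrt{\kappa\psi},\qquad \xi=\gamma/\sqrt{v\psi}. \tag{2}
$$
We call $(\lambda,\omega)$ the *shape* and $\xi$ the *skewness*. The *standard version* of (1) has $\mu_s=0$, $v=\psi=1$, $\kappa=\omega^2$ and $\gamma=\xi$. Its marginal distribution function $F$ has a smooth positive density $f$.

The six-parameter model of Zhang et al. (2022) thus has one redundant parameter: replacing $(\kappa,\psi,\gamma)$ by $(\alpha\kappa,\psi/\alpha,\gamma/\sqrt\alpha)$ leaves the copula unchanged. This is the familiar scale ambiguity of the GH family (McNeil et al., 2005). Setting $v=1$ removes it from the distribution but not from the copula.

For two sites with correlation $\rho$, Proposition 2.3 of Zhang et al. (2022) simplifies to
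$$
\eta=\frac{\xi+\{\xi^2+(1+\rho)/2\}^{1/2}}{\xi+(\xi^2+1)^{1/2}}. \tag{3}
$$

### 2.2 Measures of Accuracy

The data are $n$ independent copies of $X_A=(X_s)_{s\in A}$, each coordinate being transformed by an unknown strictly increasing function. An estimator is *rank-based* if it depends only on the ranks of the $n$ observations at each site. With *known margins*, one observes a sample from the copula itself.

Fix $\theta_0$. Unless indicated otherwise, all quantities are evaluated at the standard version of $\theta_0$. Let $g$ be a real function of $\theta$, differentiable at $\theta_0$ with gradient $c$. The local risk of a sequence of estimators $T=(T_n)$ is
$$
\mathcal R(T)=\sup_{M>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le M/\sqrt n} n\,\mathrm E_\theta\{T_n-g(\theta)\}^2 .
$$
Write $\mathcal R^{\rm rank}_A(g)$ for its infimum over rank-based estimators on the design $A$, and $\mathcal R^{\rm known}_A(g)$ for its infimum with known margins. Both are nonincreasing in $A$. We use the local asymptotic minimax theorem in the following form.

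**Lemma 2.1** (van der Vaart, 1998, Theorem 8.11). *Let a model with parameter $\beta$ be differentiable in quadratic mean at $\beta_0$, with nonsingular information $I$. Let a real function of $\beta$ be differentiable at $\beta_0$, with gradient $c$. Then every sequence of possibly randomized estimators of it, based on $n$ independent observations, has local risk at least $c^\top I^{-1}c$ at $\beta_0$.*

### 2.3 Increments of the Process

A dot denotes differentiation in a direction $\tau=(\dot\lambda,\dot\omega,\dot\xi,\dot\zeta,\dot\nu)^\top$. Extend $\rho$ and $\dot\rho$ bilinearly to linear combinations of the $X_s$, starting from $\rho[X_s,X_t]=\rho(s,t)$ and $\dot\rho[X_s,X_t]=\dot\rho(s,t)$. Fix $s\in\mathcal S$ and, for $t\ne s$, put
$$
\sigma_t^2=2\{1-\rho(s,t)\},\qquad D_t=(X_t-X_s)/\sigma_t .
$$
Given $R$, the variable $D_t$ is $\mathcal N(0,R)$. As $t\to s$,
$$
\rho[D_t,X_u]\to0,\qquad \dot\rho[D_t,X_u]\to0 \tag{4}
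$$
for every fixed site $u$, and also for $u=t$. Indeed, $\sigma_t$ is of order $\|t-s\|^{\nu/2}$, with $\nu<2$. The numerators are $O(\|t-s\|)$ for fixed $u\ne s$, and $O(\|t-s\|^\nu\,|\log\|t-s\||)$ for $u\in\{s,t\}$. Direct differentiation also gives
$$
a_t:=\dot\rho[D_t,D_t]=\{1+o(1)\}\{\dot\nu\log(\|t-s\|/\zeta)-\nu\dot\zeta/\zeta\}. \tag{5}
$$

We have $\mathrm E\{(D_t^2-R)(D_{t'}^2-R)\}=2\mathrm E(R^2)\rho[D_t,D_{t'}]^2$. Hence the variables $D_t^2-R$ are bounded in $L^2$ and, by (4), asymptotically orthogonal to each fixed member of their own family. It follows that
$$
D_t^2\to R\quad\text{weakly in }L^2\text{ as }t\to s. \tag{6}
$$
By (4) we can also choose sites $t_i\to s$ such that $D_i=D_{t_i}$ satisfy $|\rho[D_i,D_j]|+|\dot\rho[D_i,D_j]|\le1/i$ for $j<i$. For this sequence,
$$
R_k:=k^{-1}\sum_{i=1}^kD_i^2\quad\text{satisfies}\quad \mathrm E(R_k-R)^2=O(1/k). \tag{7}
$$

### 2.4 Information When the Mixing Variable Is Observed

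The oracle observes $(R,X_A)$ from (1), with unknown parameter $\beta=(\lambda,\kappa,\psi;\ \gamma,\mu_A;\ v,\zeta,\nu)$. This is a smooth curved exponential family, so it is differentiable in quadratic mean. Given $R$, the scores for the three groups of parameters are respectively constant, linear and centered quadratic in $W$. The information matrix $I_A$ is therefore block diagonal, with the following blocks.

The first block is $\Gamma=\mathrm{Cov}\{(\log R,\,-1/(2R),\,-R/2)^\top\}$, which is nonsingular.

The second is the quadratic form $\mathrm E\{R^{-1}(\dot\gamma R\mathbf 1+\dot\mu)^\top\Sigma_A^{-1}(\dot\gamma R\mathbf 1+\dot\mu)\}$. Its minimum over $\dot\mu$ is $\dot\gamma^2m_A\Delta$, where
$$
m_A=\mathbf 1^\top\Sigma_A^{-1}\mathbf 1,\qquad \Delta=\mathrm E(R)-1/\mathrm E(R^{-1})>0 .
$$

The third is the information $\Lambda_A$ for $(v,\zeta,\nu)$ in $\mathcal N(0,v\Sigma_A)$. It is nonsingular, because two different distances make $\Sigma_A$, $\partial_\zeta\Sigma_A$ and $\partial_\nu\Sigma_A$ linearly independent.

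Let $H$ be the $5\times7$ Jacobian of (2), so that
$$
H(\dot\lambda,\dot\kappa,\dot\psi,\dot\gamma,\dot v,\dot\zeta,\dot\nu)^\top=\Big(\dot\lambda,\ \frac{\dot\kappa+\omega^2\dot\psi}{2\omega},\ \dot\gamma-\frac{\xi(\dot\psi+\dot v)}2,\ \dot\zeta,\ \dot\nu\Big)^\top .
$$
For $m\in(0,\infty]$ and a $3\times 3$ matrix $P$, define
$$
B(m,P)=H\,\mathrm{diag}\{\Gamma^{-1},(m\Delta)^{-1},P\}\,H^\top ,
$$
with $1/\infty=0$. The oracle's covariance bound for $\theta$ is the positive definite matrix $B_A=B(m_A,\Lambda_A^{-1})$. Equivalently,
$$
\tau^\top B_A^{-1}\tau=\min\{\dot\beta^\top I_A\dot\beta:\ \dot\beta\text{ induces }\dot\theta=\tau\}. \tag{8}
$$
Finally, put $e=(1,\zeta/\nu,0)^\top$ and
$$
m_{\mathcal S}=\sup_Am_A,\qquad \tilde m_{\mathcal S}=\sup_Ae^\top\Lambda_Ae,\qquad B_{\mathcal S}=B(m_{\mathcal S},\,ee^\top/\tilde m_{\mathcal S}).
$$
These two numbers measure the information about the mean and the variance in one Gaussian field on $\mathcal S$. The $(\lambda,\omega)$ block of $B_{\mathcal S}$ involves neither of them. The entry for the skewness is
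$$
(B_{\mathcal S})_{\xi\xi}=\frac{\xi^2}{4}\Big\{(\Gamma^{-1})_{33}+\frac1{\tilde m_{\mathcal S}}\Big\}+\frac1{m_{\mathcal S}\Delta}. \tag{9}
$$

**Lemma 2.2.** *As $A$ increases through the designs in $\mathcal S$, the matrix $B_A$ decreases to $B_{\mathcal S}$. If $\mathcal S$ is bounded, then $m_{\mathcal S}<\infty$.*

*Proof.* Being Fisher informations, $m_A$ and $\Lambda_A$ increase with $A$. Let $y=(\dot v,\dot\zeta,\dot\nu)^\top$, and compute the statistic in (7) from the Gaussian field $\sqrt v\,W$. Its variance is $O(1/k)$, and the derivative of its mean in the direction $y$ is $\dot v+k^{-1}\sum_{i\le k}a_{t_i}$. By (5) and the Cramér–Rao inequality, $\sup_Ay^\top\Lambda_Ay=\infty$ unless $y$ is a multiple of $e$.

Now $x^\top\Lambda_A^{-1}x=\sup_y(2x^\top y-y^\top\Lambda_Ay)$. The functions being maximized decrease with $A$ and have compact upper level sets, so the infimum over $A$ can be taken inside the supremum. This gives $x^\top\Lambda_A^{-1}x\downarrow(x^\top e)^2/\tilde m_{\mathcal S}$, which proves the first claim.

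The spectral density $\hat\rho$ of $\rho$ is an isotropic stable density, so $\hat\rho(w)\ge C(1+\|w\|)^{-p-\nu}$ for some $C>0$ (Blumenthal and Getoor, 1960). If $\mathcal S$ is bounded, choose a smooth compactly supported $\phi(s)=\int\hat\phi(w)\exp(\mathrm iw^\top s)\,dw$ that equals one on $\mathcal S$. The Cauchy–Schwarz inequality gives $(\mathbf 1^\top x)^2\le x^\top\Sigma_Ax\int|\hat\phi|^2/\hat\rho$ for all $x\in\mathbb R^A$. Hence $m_A\le\int|\hat\phi|^2/\hat\rho<\infty$. ∎

## 3 Copula-Based Inference

### 3.1 A Lower Bound for Rank-Based Estimators

**Proposition 3.1.**

*(a) For every design $A$, we have $\mathcal R_A^{\rm rank}(g)\ge c^\top B_Ac\ge c^\top B_{\mathcal S}c$.*

*(b) Let $T_n$ be rank-based on a design $A_n\subset\mathcal S$, where $(A_n)$ is any deterministic sequence, growing as fast as one likes. Then $\mathcal R(T)\ge c^\top B(m_{\mathcal S},0)c$.*

*Proof.* (a) The ranks are a function of the oracle's data, and their law depends on $\beta$ only through $\theta$. A change of order $n^{-1/2}$ in $\beta$ changes $\theta$ by $O(n^{-1/2})$. Apply Lemma 2.1 to $g\{\theta(\beta)\}$, and then Lemma 2.2.

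(b) Fix $v=1$, fix $(\zeta,\nu)$ at their true values, and take $\mu_s=\mu$ at all sites. Suppose first that $m=m_{\mathcal S}<\infty$. Consider observing $(R,Y)$, where $Y$ given $R$ is $\mathcal N(\mu+\gamma R,R/m)$. For any design, $\Sigma_A-\mathbf 1\mathbf 1^\top/m$ is positive semidefinite, because $m_A\le m$. If $W'$ is an independent centered Gaussian vector with this covariance, then $Y\mathbf 1+\sqrt R\,W'$ has the law of $X_A$.

Thus $T_n$ is a randomized estimator based on $n$ copies of $(R,Y)$, whose law does not involve $A_n$. The inverse information for $(\lambda,\kappa,\psi,\gamma)$ in this model is $\mathrm{diag}\{\Gamma^{-1},(m\Delta)^{-1}\}$, and Lemma 2.1 applies. If $m_{\mathcal S}=\infty$, fix $\gamma$ and $\mu$ as well, and simulate $X_A$ from $R$ alone. ∎

For functions of the shape $(\lambda,\omega)$, the bounds in (a) and (b) coincide. Both apply to full, censored and composite likelihood estimators computed from ranks.

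### 3.2 Perturbations of the Margins

Let $\mathcal C$ be the linear span of the variables $V=V(X_A)$, where $A\subset\mathcal S$ is finite and $V\in C_c^\infty(\mathbb R^A)$. Write $\partial_s$ for the derivative in the coordinate $X_s$, and put
$$
V^\circ=V-\mathrm EV-\sum_s\int\{1(X_s>x)-\Pr(X_s>x)\}\,\mathrm E(\partial_sV\mid X_s=x)\,dx .
$$
Let $\hat U_{is}$ be the rank of replicate $i$ at site $s$, divided by $n+1$. The rank statistic $\hat V_n=n^{-1}\sum_iV\{F^{-1}(\hat U_{is}),s\in A\}$ satisfies
$$
\sqrt n(\hat V_n-\mathrm EV)=n^{-1/2}\sum_{i=1}^nV_i^\circ+o_P(1) \tag{10}
$$
under $\theta_0$. This is the usual expansion of a smooth rank statistic; see Genest et al. (1995). Here $V\circ F^{-1}$ has bounded derivatives, so (10) follows from a first-order Taylor expansion, with remainder $O_P(1/n)$, and the Hoeffding projection of the linear term.

Let $Z_{\tau,A}$ be the score of $(R,X_A)$ in the standard version, in the direction $\tau$. Since $\mathrm E(Z_{\tau,A'}\mid R,X_A)=Z_{\tau,A}$ for $A\subset A'$, the quantity
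$$
\ell_\tau(V)=\mathrm E(Z_{\tau,A}V^\circ)
$$
is the same for every $A$ containing the sites used by $V$. It measures the sensitivity of $\hat V_n$ to the direction $\tau$. The next lemma is the main step of the paper.

**Lemma 3.2.** *Let $Z$ be a centered square-integrable function of $(R,W)$ such that $\mathrm E(ZV^\circ)=\ell_\tau(V)$ for all $V\in\mathcal C$. Define*
$$
h_s(x)=\mathrm E\{(Z-Z_{\tau,\{s\}})1(X_s>x)\}/f(x).
$$
*Then the following hold.*

*(i) We have $\dot\nu=0$, and there are constants $b$ and $b_s$ such that $h_s(x)=b_s+bx$ for all $s\in\mathcal S$ and $x\in\mathbb R$.*

*(ii) For every design $A$, we have $\mathrm EZ^2\ge\tau^\top B_A^{-1}\tau$.*

*Proof.* **Step 1: integration by parts.** Let $Z^R$ be the score of $R$ in the direction $\tau$, and put $N=Z-Z^R$. Differentiating a Gaussian expectation with respect to its mean and covariance gives $\mathrm E\{(Z_{\tau,A}-Z^R)V\}=\mathrm E(\mathcal LV)$, where
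$$
\mathcal L=\dot\xi R\sum_s\partial_s+\frac R2\sum_{s,t}\dot\rho(s,t)\,\partial_s\partial_t .
$$
The hypothesis says that $Z-Z_{\tau,A}$ is orthogonal to $V^\circ$. By Fubini's theorem, this is equivalent to
$$
\mathrm E(NV)=\sum_s\mathrm E\{h_s(X_s)\partial_sV\}+\mathrm E(\mathcal LV),\qquad V\in\mathcal C. \tag{11}
$$

The function $h_sf$ is absolutely continuous and bounded uniformly in $s$. Hence $h_s$ is locally absolutely continuous, and locally bounded uniformly in $s$. Moreover, $\mathrm E\{Z_{\tau,\{s\}}1(X_s>x)\}$ does not depend on $s$, so
$$
\int|h_t-h_s|f\le\mathrm E(|Z|\,|X_t-X_s|)\le\sigma_t\{\mathrm E(Z^2)\mathrm E(R)\}^{1/2}. \tag{12}
$$

**Step 2: proof of (i).** Fix two sites $s\ne u$, and let $K=K(X_s,X_u)$ with $K\in C_c^\infty(\mathbb R^2)$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one on a neighborhood of the first-coordinate projection of the support of $K$. For $t$ close to $s$, put $K_t=K\chi(X_t)$. Then $K_tD_t^2\in\mathcal C$, and (11) gives
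$$
\begin{aligned}
\mathrm E(NK_tD_t^2)={}&\mathrm E\Big[D_t^2\Big\{\sum_{s'}h_{s'}(X_{s'})\partial_{s'}K_t+\mathcal LK_t\Big\}\Big]
+2\sum_{s'}\dot\rho[D_t,X_{s'}]\,\mathrm E(RD_t\,\partial_{s'}K_t)\\
&+a_t\,\mathrm E(RK_t)+2\,\mathrm E\Big[K_tD_t\,\frac{h_t(X_t)-h_s(X_s)}{\sigma_t}\Big],
\end{aligned} \tag{13}
$$
where $s'$ runs over $\{s,t,u\}$.

Let $t\to s$. Outside an event of vanishing probability, $K_t$ and its derivatives agree with $K$ and its derivatives. The expression in braces is bounded by a constant times $1+R$. Therefore $NK_t\to NK$ in $L^2$, and the expression in braces converges in $L^2$ to the same expression with $K$ in place of $K_t$. By (6), we may replace $D_t^2$ by $R$ in the limits of the left side and of the first term on the right. The second term on the right tends to zero by (4).

We claim that the last expectation in (13) tends to $\mathrm E\{RKh_s'(X_s)\}$. Put $\delta_t=(h_t-h_s)/\sigma_t$, so that
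$$
\frac{h_t(X_t)-h_s(X_s)}{\sigma_t}=\delta_t(X_t)+D_t\int_0^1h_s'(X_s+\alpha\sigma_tD_t)\,d\alpha .
$$
Let $\pi_t(x,z,y)$ be the density of $(X_s,D_t,X_u)$. Given $R$, this vector is Gaussian. By (4), its conditional correlation matrix tends to a nonsingular matrix in which the middle coordinate is uncorrelated with the others. Hence $\pi_t$ converges locally uniformly to the continuous density $\pi$ of $(X_s,\sqrt R\,W_*,X_u)$, where $W_*$ is an independent standard normal variable. For $t$ close to $s$ we also have
$$
\pi_t(x,z,y)\le C\,\mathrm E[R^{-3/2}\exp\{-z^2/(2R)\}],
$$
and the right side is integrable against $1+z^2$.

For $j=1,2$ and $\alpha\in[0,1]$, define
$$
w_{t,j,\alpha}(x)=\iint z^jK(x-\alpha\sigma_tz,y)\,\chi\{x+(1-\alpha)\sigma_tz\}\,\pi_t(x-\alpha\sigma_tz,z,y)\,dz\,dy .
$$
After a change of variables, the expectation in question equals
$$
\int\delta_t\,w_{t,1,1}\,dx+\int_0^1\!\!\int h_s'\,w_{t,2,\alpha}\,dx\,d\alpha .
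$$
The point $x$ lies between $x-\alpha\sigma_tz$ and $x+(1-\alpha)\sigma_tz$, so all the functions $w_{t,j,\alpha}$ vanish outside one compact interval. By dominated convergence they converge, uniformly in $x$ and $\alpha$, to
$$
w_j(x)=\iint z^jK(x,y)\pi(x,z,y)\,dz\,dy .
$$
Since $\pi$ is even in $z$, we have $w_1=0$. By (12), $\delta_t$ is bounded in $L^1$ on that interval, so the first integral tends to zero. The second tends to $\int h_s'w_2=\mathrm E\{RKh_s'(X_s)\}$, which proves the claim.

All terms of (13) other than $a_t\mathrm E(RK_t)$ have finite limits. Taking $K$ nonnegative and nonzero shows that $a_t$ has one too. By (5), $\dot\nu=0$ and $a_t\to a:=-\nu\dot\zeta/\zeta$. The limit of (13) is thus
$$
\mathrm E(NKR)=\mathrm E\big[R\{h_s(X_s)\partial_sK+h_u(X_u)\partial_uK+\mathcal LK+aK\}\big]+2\,\mathrm E\{RKh_s'(X_s)\}.
$$
Repeat the argument with the same $K$, but with increments at $u$. Only the last term changes, so
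$$
\mathrm E\big[RK\{h_s'(X_s)-h_u'(X_u)\}\big]=0\qquad\text{for all }K\in C_c^\infty(\mathbb R^2).
$$
As $R>0$ and $(X_s,X_u)$ has a positive density, $h_s'(x)=h_u'(y)$ for almost every $(x,y)$. Both derivatives therefore equal the same constant almost everywhere. Since $s\neq u$ were arbitrary, (i) follows.

**Step 3: proof of (ii).** Fix a design $A$ and a site $s\in A$, and take $R_k$ from (7). Let $\phi\in C_c^\infty\{(0,\infty)\times\mathbb R^A\}$, and write $\partial_r$ for the derivative in its first argument. The variable $V=\phi(R_k,X_A)$ belongs to $\mathcal C$, because bounds on $R_k$ and $X_s$ bound $X_{t_1},\dots,X_{t_k}$. By (i) and the chain rule, the right side of (11) is the expectation of
$$
\sum_{u\in A}(b_u+bX_u)\partial_u\phi+\mathcal L\phi+\Big(2bR_k+\frac Rk\sum_ia_{t_i}\Big)\partial_r\phi
$$
plus the remainder
$$
\frac{2\partial_r\phi}{k}\sum_i\frac{b_{t_i}-b_s}{\sigma_{t_i}}D_i
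+\frac{2R\,\partial_r^2\phi}{k^2}\sum_{i,j}\dot\rho[D_i,D_j]D_iD_j
+\sum_{u\in A}\frac{2R\,\partial_r\partial_u\phi}{k}\sum_i\dot\rho[D_i,X_u]D_i .
$$
Here $\partial_u$ and $\mathcal L$ act on $\phi$ with its first argument held fixed.

Each term of the remainder tends to zero in $L^1$. In the first, the coefficients $(b_{t_i}-b_s)/\sigma_{t_i}$ are bounded by (12), and $\sum_{i,j\le k}|\rho[D_i,D_j]|=O(k)$. In the second, $\sum_{i,j\le k}|\dot\rho[D_i,D_j]|=O(k)$. In the third, the coefficients tend to zero by (4). Letting $k\to\infty$, using (7), and adding $\mathrm E(Z^R\phi)$ to both sides, we obtain
$$
\mathrm E(Z\phi)=\mathrm E(Z_{\tau,A}\phi)+\mathrm E\Big\{(2b+a)R\,\partial_r\phi+\sum_{u\in A}(b_u+bX_u)\partial_u\phi\Big\}, \tag{14}
$$
where $\phi$ is now evaluated at $(R,X_A)$.

To interpret (14), draw $(R,X_A)$ from the standard version of $\theta_0+\varepsilon\tau$. Replace $R$ by $\{1+\varepsilon(2b+a)\}R$ and each $X_u$ by $(1+\varepsilon b)X_u+\varepsilon b_u$. The right side of (14) is the derivative at $\varepsilon=0$ of the expectation of $\phi$ under the resulting law.

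In model (1), multiplying $R$ by $\alpha_1>0$ and $X$ by $\alpha_2>0$ changes $(\kappa,\psi,\gamma,v)$ into
$$
(\alpha_1\kappa,\ \psi/\alpha_1,\ \alpha_2\gamma/\alpha_1,\ \alpha_2^2v/\alpha_1),
$$
which leaves (2) unchanged. The laws just constructed therefore form a smooth path in the oracle's model with $\dot\theta=\tau$. Since $\phi$ is arbitrary, (14) identifies $\mathrm E(Z\mid R,X_A)$ as the score of this path. Its variance is at least $\tau^\top B_A^{-1}\tau$ by (8), and at most $\mathrm EZ^2$. ∎

### 3.3 Sharpness of the Bound

**Proposition 3.3.** *For every $\theta_0$, every design $A$ and every $\varepsilon>0$, there are a design $A'\subset\mathcal S$ and a rank-based estimator $\hat\theta_n$ on $A'$ with the following property. Under every sequence $\theta_n=\theta_0+O(n^{-1/2})$, the error $\sqrt n(\hat\theta_n-\theta_n)$ converges in law, with its second moments, to the same centered normal distribution, whose covariance is at most $(1+\varepsilon)B_A$. Consequently,*
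$$
\inf_A\mathcal R_A^{\rm rank}(g)=c^\top B_{\mathcal S}\,c .
$$

*Proof.* We approach the bound with finitely many moment conditions, in the spirit of Chamberlain (1987). Put
$$
Q(\tau)=\sup_{V\in\mathcal C}\{2\ell_\tau(V)-\mathrm{Var}(V^\circ)\}.
$$
If $Q(\tau)<\infty$, then $V^\circ\mapsto\ell_\tau(V)$ is a bounded linear functional with squared norm $Q(\tau)$. Its Riesz representer $Z$ satisfies the hypothesis of Lemma 3.2, and $\mathrm EZ^2=Q(\tau)$. Hence $Q(\tau)\ge\tau^\top B_A^{-1}\tau$ for every $\tau$.

For each unit vector $\tau$ there is thus a $V\in\mathcal C$ with
$$
2\ell_\tau(V)-\mathrm{Var}(V^\circ)>\tau^\top B_A^{-1}\tau/(1+\varepsilon).
$$
The inequality persists for nearby $\tau$, so finitely many functions $V$ serve the whole unit sphere. Collect them in a vector $\mathbf V$, discarding linearly dependent $V^\circ$ so that $\Omega=\mathrm{Cov}(\mathbf V^\circ)$ is nonsingular. Let $A'$ be a design containing all their sites. Define the matrix $G$ by $G\tau=\ell_\tau(\mathbf V)$, and put $J=G^\top\Omega^{-1}G$. Then $\tau^\top J\tau$ is the supremum of $2\ell_\tau(V)-\mathrm{Var}(V^\circ)$ over the span of $\mathbf V$. It follows that $J$ is positive definite and $J^{-1}\le(1+\varepsilon)B_A$. Set
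$$
\hat\theta_n=\theta_0+J^{-1}G^\top\Omega^{-1}(\hat{\mathbf V}_n-\mathrm E\mathbf V). \tag{15}
$$

By passing to subsequences, we may assume that $\sqrt n(\theta_n-\theta_0)\to\tau$. By (10) and Le Cam's third lemma, $\sqrt n(\hat{\mathbf V}_n-\mathrm E\mathbf V)$ converges under $\theta_n$ to $\mathcal N(G\tau,\Omega)$. Hence $\sqrt n(\hat\theta_n-\theta_n)$ converges to $\mathcal N(0,J^{-1})$.

Replacing one replicate moves every other rank by at most one, and so changes $\hat{\mathbf V}_n$ by $O(1/n)$. By the bounded differences inequality, $\sqrt n(\hat\theta_n-\theta_n)$ has uniformly sub-Gaussian tails about its mean. Together with convergence in law, this gives convergence of the second moments.

The estimator $g(\theta_0)+c^\top(\hat\theta_n-\theta_0)$ therefore has local risk $c^\top J^{-1}c\le(1+\varepsilon)c^\top B_Ac$. Lemma 2.2 and Proposition 3.1(a) complete the proof. ∎

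The loss from not observing $R$ and from having an unknown increasing transformation at every site thus vanishes as the design is refined.

### 3.4 Known Margins

**Proposition 3.4.** *If $g$ depends only on $(\lambda,\omega,\xi,\nu)$, then $\inf_A\mathcal R_A^{\rm known}(g)=0$.*

*Proof.* With known margins we can average $V\{F^{-1}(U_{is}),s\in A\}$ over the exact uniform scores, where $F$ is still the margin at $\theta_0$. Under $\theta$ we have $U_s=F_\theta(X_s)$, and $\dot F(x)=-\mathrm E\{Z_{\tau,\{s\}}1(X_s>x)\}$. The derivative of the mean of this average is therefore
$$
\mathrm E(Z_{\tau,A}V)+\sum_s\mathrm E\{\partial_sV\cdot\dot F(X_s)/f(X_s)\}=\ell_\tau(V).
$$
Differentiation under the integral is permitted because each summand of $V$ has compact support in its own variables. This leads us to consider
$$
Q_0(\tau)=\sup_{V\in\mathcal C}\{2\ell_\tau(V)-\mathrm{Var}(V)\}.
$$

Suppose that $\tau\ne0$ and $Q_0(\tau)<\infty$. Then there is a centered $Z$ with $\mathrm EZ^2=Q_0(\tau)$ and $\mathrm E(ZV)=\ell_\tau(V)$ on $\mathcal C$. If $V$ depends on a single site, then $V^\circ=0$ and $\ell_\tau(V)=0$. Hence $\mathrm E(Z\mid X_s)=0$ for every $s$, and so $\mathrm E(ZV^\circ)=\mathrm E(ZV)$ on $\mathcal C$. Lemma 3.2 applies. It gives $Q_0(\tau)>0$, $\dot\nu=0$, and
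$$
\mathrm E\{Z_{\tau,\{s\}}1(X_s>x)\}=-(b_s+bx)f(x). \tag{16}
$$

We show that (16) forces $\dot\lambda=\dot\omega=\dot\xi=0$. Let $\Psi(q)=\log\mathrm E\exp(qR)$ for $q<1/2$. Then $\log\mathrm E\exp(zX_s)=\Psi(q)$ with $q=\xi z+z^2/2$. Multiply (16) by $z\exp(zx)$, integrate, and divide by $\mathrm E\exp(zX_s)$. This yields
$$
\dot\Psi(q)+\dot\xi z\Psi'(q)=-b_sz-bz(\xi+z)\Psi'(q),
$$
where $\dot\Psi$ is the derivative at fixed $q$. Since $z(\xi+z)=2q-\xi z$, we get
$$
\dot\Psi(q)+2bq\Psi'(q)=-z\{b_s+(\dot\xi-b\xi)\Psi'(q)\}.
$$
Each $q\in(0,1/2)$ arises from two different values of $z$. The left side and the expression in braces must therefore both vanish. As $\Psi'$ is strictly increasing, $\dot\xi=b\xi$.

The function $-2bq\Psi'(q)$ is the derivative of $\Psi$ under the rescaling $R\mapsto(1-2b\varepsilon)R$, which moves $(\lambda,\kappa,\psi)$ in the direction $(0,-2b\omega^2,2b)$. The function $\dot\Psi$ corresponds to the direction $(\dot\lambda,2\omega\dot\omega,0)$. By uniqueness of Laplace transforms, these two directions have the same score. They coincide because $\Gamma$ is nonsingular. Thus $b=0$ and $\dot\lambda=\dot\omega=\dot\xi=0$.

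We have shown that, for every $M>0$ and every unit vector $\tau$,
$$
Q_0(\tau)>M(\dot\lambda^2+\dot\omega^2+\dot\xi^2+\dot\nu^2).
$$
Repeat the covering argument of Proposition 3.3 with $\Omega=\mathrm{Cov}(\mathbf V)$. It gives a positive definite $J$ for which $\tau^\top J\tau$ satisfies the same inequality. Since the $\zeta$ component of $c$ is zero,
$$
c^\top J^{-1}c=\sup_\tau(2c^\top\tau-\tau^\top J\tau)\le\|c\|^2/M .
$$
Use (15) with the exact uniform scores. It is now an average of bounded independent variables, with bias $o(n^{-1/2})$ uniformly on the local neighborhoods. The local risk of the corresponding estimator of $g$ is $c^\top J^{-1}c$. Letting $M\to\infty$ proves the claim. ∎

It may seem surprising that known margins beat an oracle who observes $R$. The reason is that the uniform scores are obtained through $F_\theta$, which itself depends on shape and skewness. The local variability of the field reveals this transformation. When the margins are unknown, the transformation is arbitrary and says nothing about $\theta$.

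## 4 Examples

### 4.1 The Residual Tail Dependence Coefficient

For two distinct sites, (3) gives
$$
\frac{\partial\eta}{\partial\xi}=\eta\Big[\{\xi^2+(1+\rho)/2\}^{-1/2}-(\xi^2+1)^{-1/2}\Big]>0 .
$$
By Proposition 3.1(b), every rank-based estimator of $\eta$, on any sequence of designs, has local risk at least
$$
\Big(\frac{\partial\eta}{\partial\xi}\Big)^2\Big\{\frac{\xi^2(\Gamma^{-1})_{33}}4+\frac1{m_{\mathcal S}\Delta}\Big\}.
$$
This is positive if the region is bounded. If $\xi\ne0$, it is positive even for $\mathcal S=\mathbb R^p$. The exact limit over fixed designs is $\nabla\eta^\top B_{\mathcal S}\nabla\eta$.

### 4.2 A Transect

Let $\mathcal S=[0,L]$ and suppose that the true value of $\nu$ is one, so that $W$ is Markov. The first site contributes $1$ to $m_A$ and $1/2$ to $e^\top\Lambda_Ae$. A gap of length $\zeta x$ between consecutive sites contributes, respectively,
$$
\tanh(x/2)\qquad\text{and}\qquad \frac{x^2}{\exp(2x)-1}+\frac12\Big\{1-\frac{2x}{\exp(2x)-1}\Big\}^2 .
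$$
Both are $x/2+O(x^2)$. Hence $m_{\mathcal S}=1+L/(2\zeta)$ and $\tilde m_{\mathcal S}=(1+L/\zeta)/2$. By (9) and Propositions 3.3 and 3.4,
$$
\inf_A\mathcal R^{\rm rank}_A(\xi)=\xi^2\Big\{\frac{(\Gamma^{-1})_{33}}4+\frac{\zeta}{2(\zeta+L)}\Big\}+\frac{2\zeta}{(2\zeta+L)\Delta},
\qquad \inf_A\mathcal R^{\rm known}_A(\xi)=0 .
$$
Lengthening the transect reduces the last two terms of the rank bound, but not the first.

### 4.3 The Simulation Setting of Zhang et al.

Their first simulation study has $\lambda=\omega=\xi=1$. Numerical evaluation gives $(\Gamma^{-1})_{11}\approx38$ and $(\Gamma^{-1})_{33}\approx8.9$. At $n=500$, the asymptotic bounds correspond to standard errors of at least about $0.28$ for $\lambda$ and $0.067$ for $\xi$, for rank-based estimation on any design. With known margins there is no positive bound of this kind. Simulations that use exact uniform scores can therefore overstate the precision available from ranks by an arbitrarily large factor.

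## 5 Discussion

We have found the exact limit of local asymptotic accuracy for rank-based inference in the spatial GH copula as the design is refined. For the shape of the mixing law, a densely observed replicate is worth exactly one direct observation of $R$ with unknown scale. For the skewness there are two further costs, shown in (9), which depend on the region.

The estimators in Propositions 3.3 and 3.4 are constructed for a given $\theta_0$. They show that the constants cannot be improved, and are not proposed for practical use. Our proofs give no rate at which the limits are approached as sites are added. For designs growing with $n$, we proved the lower bound only without the term in $\tilde m_{\mathcal S}$. We have also not determined whether the full likelihood estimator computed from ranks approaches $B_{\mathcal S}$.

The sharpness argument needs a Gaussian process that is continuous but not differentiable in mean square. It does not cover $\nu=2$ or a nugget effect. The boundary cases $\kappa=0$ and $\psi=0$, which include the Student $t$ copula, are also not treated here.
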